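\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bom}{\tilde{\boldsymbol\omega}}
\newcommand{\bal}{\tilde{\boldsymbol\alpha}}
\newcommand{\Sin}{S_{\mathrm{in}}}
\newcommand{\Santi}{S_{\mathrm{anti}}}

\begin{document}

\title{\LARGE \bf A Short Proof of Stochastic Phase-cohesiveness for Discrete-time\\ Oscillators with Gaussian Couplings and Noisy Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

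\begin{abstract}
This article gives a short proof of the main theorem of Jafarian, Mamduhi and Johansson on discrete-time phase-coupled oscillators. In their model, the graph is connected, the coupling function is odd and vanishes only at $0$ and $\pi$, the coupling weights are nondegenerate Gaussian, the frequencies have continuous distributions, and all uncertainties are independent. Their theorem gives conditions under which the relative phases return almost surely to an in-phase set, or to an anti-phase set that is feasible for real phase differences. We show that the law of the relative phases after two steps dominates a fixed multiple of Lebesgue measure. Both parts of the theorem follow, without a Lyapunov function or any stability criterion for Markov chains. The conditions on the coupling strength, the sampling time and the mean weights turn out to be unnecessary, and the return times have geometric tails.
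\end{abstract}

\section{Introduction}\label{sec:int}
\noindent A network of oscillators is phase-cohesive when the phases of neighbors stay within a prescribed distance of each other \cite{db}. Unbounded noise rules out such invariance. Jafarian, Mamduhi and Johansson \cite{jmj19,jmj} therefore call a noisy network \emph{stochastic phase-cohesive} if its relative phases return to the prescribed set with probability one. Their main result \cite[Theorem~1]{jmj} asserts this property for an in-phase set and for an anti-phase set, when both the coupling weights and the frequencies are uncertain.

We prove this result by using the two uncertainties in turn. In one step, the frequency noise moves the relative phases away from the roots of the coupling function. In the next, the Gaussian weights can move them anywhere.

\subsection{Related works}
Kuramoto oscillators on trees were treated by a drift argument in \cite{jmj19}. The argument for general graphs in \cite{jmj} is the only earlier one that we know of. It combines lemmas on irreducibility, petite sets and folded normal variables with a piecewise Lyapunov function, spectral bounds for edge Laplacians, and the recurrence and transience criteria of \cite{mt}. The two sets require separate drift computations.

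Our method is classical. A lower bound on a transition kernel that is uniform in the initial state is known as a Doeblin minorization, and its use for bounding return times is standard \cite[Ch.~16]{mt}. So is the idea of viewing noise as a control input and checking a rank condition \cite[Ch.~7]{mt}. Chen \cite{chen} used noise as a control to show that the Vicsek model switches between order and disorder infinitely often. For coupled maps on a torus whose additive noise has a density bounded away from zero, a minorization holds in one step; see \cite{tt} for finer results in that setting. Here the additive noise may have small support and no density, while the multiplicative noise degenerates at the roots of the coupling function. This is why we take two steps.

\subsection{Main contributions}
All results are stated under Assumptions~\ref{as1} and~\ref{as2} below, which hold in the setting of \cite[Theorem~1]{jmj}.

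First, we prove a two-step minorization (Lemma~\ref{lem}) and deduce both parts of that theorem, for all positive coupling strengths and sampling times and all mean weights (Theorem~\ref{th}). The anti-phase part keeps its feasibility hypothesis. The entire proof consists of Appendices~\ref{alem} and~\ref{ath}, and uses only elementary probability and linear algebra. It also gives the ultimate stochastic phase-cohesiveness of \cite[Corollary~1]{jmj}.

Second, we determine exactly when the anti-phase conclusion holds (Proposition~\ref{pr}). This is not needed for Theorem~\ref{th}. The Bernoulli networks and non-odd couplings also studied in \cite{jmj} are outside our scope.

\subsection{Outline}
Sections~\ref{sec:pre} and~\ref{sec:pf} recall the model and the statement to be proved. Section~\ref{sec:noise} states the results, and Section~\ref{sec:cl} concludes. Proofs are collected in the appendices.\\[1mm]
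\noindent\textbf{Notation:} We write $\Sone=\R/2\pi\mathbb{Z}$ and $\theta_{i,j}=\theta_i-\theta_j$. For $\xi\in\Sone$, $|\xi|\in[0,\pi]$ is the geodesic distance from $\xi$ to $0$. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Scalar functions and inequalities apply to vectors entrywise.

\section{Model and Preliminaries}\label{sec:pre}
Let $G$ be an undirected graph with $n\ge2$ nodes and a set $\E$ of $m$ edges, and let $\mathcal N_i$ be the set of neighbors of node $i$. The phases $\theta_i\in\Sone$ evolve, modulo $2\pi$, by
\begin{equation}\label{eq:model}
\begin{aligned}
\theta_i(k+1)={}&\theta_i(k)+\tau\tilde\omega_i(k)\\
&-\kappa\tau\sum_{j\in\mathcal N_i}\tilde\alpha_{i,j}(k)\Psi(\theta_{i,j}(k)),
\end{aligned}
\end{equation}
with coupling strength $\kappa>0$ and sampling time $\tau>0$.

\begin{assumption}\label{as1}
The coupling function $\Psi$ is continuous, odd and $2\pi$-periodic, and has no root in $(0,\pi)$.
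\end{assumption}

\begin{assumption}\label{as2}
The graph $G$ is connected. Each weight $\tilde\alpha_{i,j}(k)=\tilde\alpha_{j,i}(k)$ is Gaussian with mean $\mu_{i,j}$ and variance $\sigma^2>0$. Each frequency $\tilde\omega_i(k)$ has a continuous (that is, atomless) distribution that does not depend on $k$. These variables, one for each edge or node at each time, are independent of one another and of the initial phases.
\end{assumption}

Both assumptions follow from Assumptions~1 and~2 and Problem~1 of \cite{jmj}. In particular, Problem~1 there takes both kinds of uncertainty to be independent with continuous distributions, which forces $\sigma>0$.

\subsection{Preliminaries}
Orient the edges, and let $B$ be the $n\times m$ incidence matrix, so that $B^\top\bth$ lists the relative phases along the edges. As $G$ is connected, $B^\top u=0$ holds for $u\in\R^n$ only if $u$ is constant.

Put $C=[\,I_{n-1}\ \ {-\mathbf 1}\,]$ and
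\[
x=C\bth=(\theta_{1,n},\dots,\theta_{n-1,n})^\top\in X=(\Sone)^{n-1}.
\]
The vectors $x$ and $B^\top\bth$ determine each other modulo $2\pi$. Indeed, $\theta_{i,j}=\theta_{i,n}-\theta_{j,n}$, and $\theta_{i,n}$ is the sum of the relative phases along a path from $i$ to $n$. We thus identify the relative phase process with $x(k)$. Since $\Psi$ is odd and the weights are symmetric, \eqref{eq:model} gives
\begin{equation}\label{eq:rel}
x(k+1)=x(k)+\tau C\bom(k)-\kappa\tau\,CBD(x(k))\,\bal(k)
\end{equation}
modulo $2\pi$. Here $\bom(k)\in\R^n$ and $\bal(k)\in\R^m$ list the frequencies and the weights, and $D(x)=\operatorname{diag}(\Psi(B^\top\bth))$.

By Assumption~\ref{as2}, $x(k)$ is a time-homogeneous Markov chain. We write $\Prob_x$ and $\boldsymbol E_x$ for probability and expectation when $x(0)=x$, and $\lambda$ for Lebesgue measure on the torus $X$.

\section{Problem formulation}\label{sec:pf}
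\subsection{Stochastic phase-cohesiveness}
For a Borel set $A\subset X$, let $T_A=\inf\{k\ge1: x(k)\in A\}$.

\begin{definition}\label{def}
Following \cite{jmj}, the process is \emph{stochastic phase-cohesive} with respect to $A$ if $\Prob_x(T_A<\infty)=1$ for all $x\in X$. It is \emph{ultimate stochastic phase-cohesive} with respect to $A$ if $\sup_{x\in A}\boldsymbol E_x[T_A]<\infty$.
\end{definition}

Our bounds hold for every $x\in X$, so they also cover random initial phases.

\subsection{In-phase and anti-phase sets}
Fix $0<\gamma<\gamma_{\max}<\pi$. The two sets of interest, denoted by $S^\Psi_G(\gamma)$ and $S^\Psi_G(\gamma_{\max})$ in \cite{jmj}, are
\begin{align*}
\Sin&=\{x\in X: |\theta_{i,j}|\le\gamma\ \text{ for all }(i,j)\in\E\},\\
\Santi&=\{x\in X: |\theta_{i,j}|\ge\gamma_{\max}\ \text{ for all }(i,j)\in\E\}.
\end{align*}
Odd cycles can make $\Santi$ empty, so \cite{jmj} requires $B^\top\bth\ge\gamma_{\max}\mathbf 1$ to be feasible. The relative phase vector is taken there in $[-\pi,\pi]^m$ and in the range of $B^\top$. The requirement is therefore
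\begin{equation}\label{eq:feas}
\gamma_{\max}\mathbf 1\le B^\top u\le\pi\mathbf 1\quad\text{for some }u\in\R^n.
\end{equation}
Section~\ref{sec:hyp} also settles the weaker reading in which differences are taken modulo $2\pi$.

\subsection{Problem statement}
We are to prove \cite[Theorem~1]{jmj}, which asserts stochastic phase-cohesiveness with respect to
\begin{enumerate}
\item $\Sin$, if $\mu_{i,j}>\sqrt{2\sigma^2/\pi}$ on every edge;
\item $\Santi$, if $\mu_{i,j}<0$ on every edge and \eqref{eq:feas} holds.
\end{enumerate}
Each part further assumes an explicit lower bound on $\kappa$ and an explicit upper bound on $\tau$. We omit these formulas because we will not use them.

\section{Oscillators in an uncertain network}\label{sec:noise}
\subsection{Markov properties}
A network with a single edge already shows the mechanism.

\begin{example}\label{ex1}
For $n=2$, we have
\[
x(k+1)=x(k)+\tau\tilde\omega_{1,2}(k)-2\kappa\tau\Psi(x(k))\tilde\alpha_{1,2}(k),
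\]
where $\tilde\omega_{1,2}=\tilde\omega_1-\tilde\omega_2$. Whatever $x(0)$ is, the frequency term makes it unlikely that $x(1)$ is very close to $0$ or $\pi$. Away from these two points, the last term is Gaussian with variance bounded above and below. It then spreads $x(2)$ over the whole circle.
\end{example}

The same happens on every connected graph.

\begin{lemma}\label{lem}
Under Assumptions~\ref{as1} and~\ref{as2}, for any $\kappa,\tau>0$ there is $\varepsilon>0$ such that
\[
\Prob_x(x(2)\in A)\ge\varepsilon\lambda(A)
\]
for all $x\in X$ and all Borel sets $A\subset X$.
\end{lemma}

\subsection{Stochastic phase-cohesiveness}
The next statement contains \cite[Theorem~1]{jmj}.

\begin{theorem}\label{th}
Let Assumptions~\ref{as1} and~\ref{as2} hold, with arbitrary $\kappa,\tau>0$ and arbitrary means $\mu_{i,j}$. Then the process \eqref{eq:rel} is stochastic phase-cohesive with respect to every Borel set $A$ with $\lambda(A)>0$, and
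\begin{equation}\label{eq:tail}
\Prob_x(T_A>2k)\le(1-\varepsilon\lambda(A))^k,\quad x\in X,\ k\ge1,
\end{equation}
with $\varepsilon$ as in Lemma~\ref{lem}. This applies to
\begin{enumerate}
\item the in-phase set $\Sin$;
\item the anti-phase set $\Santi$, provided that \eqref{eq:feas} holds.
\end{enumerate}
\end{theorem}

\noindent\textbf{Sketch of the proof:} Every second step, the chain lands in $A$ with probability at least $\varepsilon\lambda(A)$, regardless of its past. Each of the two sets contains a nonempty open set. See Appendix~\ref{ath}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th}, let $\lambda(A)>0$. From every $x\in X$, the process almost surely visits $A$ infinitely often, and $\boldsymbol E_x[T_A]\le2/(\varepsilon\lambda(A))$. Thus it is Harris recurrent with respect to $\lambda$, and ultimate stochastic phase-cohesive with respect to $A$.
\end{corollary}

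\begin{remark}
In \cite{jmj}, Example~1 and the proof of Theorem~1 assert that, under the hypotheses of part~1, $\Santi$ is almost surely visited only finitely often. By Corollary~\ref{cor}, this intermediate assertion fails whenever \eqref{eq:feas} holds, for instance for two oscillators. It is not part of the statement of their theorem. Recurrence of both sets is compatible with the simulations in \cite{jmj}, since $\varepsilon$ may be very small and the chain may spend most of its time in one of them.
\end{remark}

\subsection{Role of the remaining hypotheses}\label{sec:hyp}
We close with two complements, on feasibility and on $\sigma>0$. Define
\[
\gamma^*=\max_{x\in X}\ \min_{(i,j)\in\E}|\theta_{i,j}|.
\]
The ratio $2\pi/\gamma^*$ is known in graph theory as the star, or circular, chromatic number of $G$ \cite{vince}.

\begin{proposition}\label{pr}
Under Assumptions~\ref{as1} and~\ref{as2}, the process is stochastic phase-cohesive with respect to $\Santi$ if and only if $\gamma_{\max}<\gamma^*$.
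\end{proposition}

Feasibility modulo $2\pi$ ensures that $\Santi$ is nonempty, that is, $\gamma_{\max}\le\gamma^*$. Under that reading, the anti-phase conclusion is therefore true except at $\gamma_{\max}=\gamma^*$, where it is false for all $\kappa$ and $\tau$. A triangle with $\gamma_{\max}=2\pi/3$ is such an exception. Condition \eqref{eq:feas} excludes these cases.

Nor could \cite[Theorem~1]{jmj} be extended to $\sigma=0$, even with its bounds on $\kappa$ and $\tau$. The obstruction is a twisted state on a ring \cite{wsg}.

\begin{example}\label{ex2}
Take the cycle on six nodes, $\Psi=\sin$, $\gamma=\pi/6$, all weights equal to $1$, and frequencies uniform on $[0,1]$. Let $\kappa\ge60$ and $\kappa\tau\le1/4$, with $\kappa$ large enough and then $\tau$ small enough to meet the bounds of \cite{jmj}. Orient the edges cyclically, so that $B\mathbf 1=0$.

Suppose that $B^\top\bth=\frac\pi3\mathbf 1+B^\top v$ modulo $2\pi$, where $v\perp\mathbf 1$ and $\|v\|\le1/6$. Every relative phase is then within $\sqrt2/6<\pi/12$ of $\pi/3$. By the mean value theorem, $B\sin(B^\top\bth)=BWB^\top v$ for a diagonal matrix $W$ with entries in $[1/4,1]$. The next state has the same form, with
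\[
v^+=(I-\kappa\tau BWB^\top)v+\tau Q\bom,
\]
where $Q$ is the orthogonal projection onto $\mathbf 1^\perp$. The nonzero eigenvalues of $BB^\top$ lie in $[1,4]$, so
\[
\|v^+\|\le\tfrac16\big(1-\tfrac{\kappa\tau}{4}\big)+\tau\sqrt6\le\tfrac16 .
\]
By induction, all relative phases stay above $\pi/4$, and the process never enters $\Sin$.
\end{example}

\section{Conclusions}\label{sec:cl}
Under Assumptions~\ref{as1} and~\ref{as2}, two steps of the dynamics reach any set of positive measure with a probability bounded below uniformly in the initial state. This proves the main theorem of \cite{jmj} without its conditions on $\kappa$, $\tau$ and the mean weights. It also shows that recurrence alone does not distinguish attractive from repulsive coupling in this model. Such a distinction calls for a finer quantity, such as the fraction of time spent in each set, which we have not estimated.

\appendices
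\section{Proof of Lemma~\ref{lem}}\label{alem}
\begin{IEEEproof}
\emph{Step 1: the frequencies move the state away from the roots of $\Psi$.} The law of $\tau\tilde\omega_i(0)$ modulo $2\pi$ has no atoms, so its distribution function on $[0,2\pi]$ is uniformly continuous. Hence there is $\delta\in(0,\pi/2)$ such that, for every $i$, this law gives mass at most $1/(4m)$ to each arc of length $2\delta$. Define the compact set
\[
K=\{x\in X:\delta\le|\theta_{i,j}|\le\pi-\delta\ \text{ for all }(i,j)\in\E\}.
\]
Fix the initial state and an edge $(i,j)$. By \eqref{eq:model}, $\theta_{i,j}(1)$ equals $\tau\tilde\omega_i(0)$ plus a term independent of $\tilde\omega_i(0)$. Conditioning on that term shows that $\theta_{i,j}(1)$ is within $\delta$ of $0$ or $\pi$ with probability at most $1/(2m)$. Summing over the $m$ edges,
\begin{equation}\label{eq:one}
\Prob_x(x(1)\in K)\ge\tfrac12\quad\text{for all }x\in X.
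\end{equation}

\emph{Step 2: from $K$, the weights spread the state over $X$.} Start at $y\in K$ and condition on $\bom(0)$. By \eqref{eq:rel}, $x(1)=b+Z$ modulo $2\pi$, where $b$ is constant and $Z$ is a centered Gaussian vector in $\R^{n-1}$ with covariance
\[
\Sigma(y)=(\kappa\tau\sigma)^2\,CB\,D(y)^2B^\top C^\top .
\]
This matrix is positive definite. Indeed, if $v\ne0$, then $C^\top v$ is nonzero and its entries sum to zero. It is thus not constant, so $B^\top C^\top v\ne0$. Moreover, $D(y)$ is invertible for $y\in K$ by Assumption~\ref{as1}.

Since $\Sigma$ is also continuous, the density of $Z$ at $z$ is a positive continuous function of $(y,z)$ on the compact set $K\times[-\pi,\pi]^{n-1}$. Let $c>0$ be its minimum there. The cube $[-\pi,\pi]^{n-1}$ covers $X$, so $b+Z$ falls in $A$ modulo $2\pi$ with probability at least $c\lambda(A-b)=c\lambda(A)$. Averaging over $\bom(0)$ gives
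\begin{equation}\label{eq:two}
\Prob_y(x(1)\in A)\ge c\lambda(A)\quad\text{for all }y\in K.
\end{equation}
By the Markov property, \eqref{eq:one} and \eqref{eq:two} prove the lemma with $\varepsilon=c/2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th}}\label{ath}
\begin{IEEEproof}
If $T_A>2k$, then none of $x(2),x(4),\dots,x(2k)$ lies in $A$. By Lemma~\ref{lem} and the Markov property, each of them misses $A$ with probability at most $1-\varepsilon\lambda(A)$, given the preceding ones. This proves \eqref{eq:tail}. Letting $k\to\infty$ gives $\Prob_x(T_A<\infty)=1$ when $\lambda(A)>0$.

It remains to see that the two sets have nonempty interior, and hence positive measure. The set $\Sin$ contains a neighborhood of $x=0$. For $\Santi$, take $u$ as in \eqref{eq:feas}, and choose $s>1$ with $s\pi<2\pi-\gamma_{\max}$. Every entry of $B^\top(su)$ lies in the open interval $(\gamma_{\max},2\pi-\gamma_{\max})$. So $\Santi$ contains a neighborhood of $x=C(su)$.
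\end{IEEEproof}

\section{Proof of Corollary~\ref{cor}}
\begin{IEEEproof}
For each $t$, Theorem~\ref{th} and the Markov property give a visit to $A$ after time $t$ almost surely. Hence there are infinitely many visits. By \eqref{eq:tail},
\[
\boldsymbol E_x[T_A]\le2\sum_{k\ge0}\Prob_x(T_A>2k)\le\frac{2}{\varepsilon\lambda(A)},
\]
uniformly in $x$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pr}}
\begin{IEEEproof}
If $\gamma_{\max}<\gamma^*$, then $\Santi$ contains a neighborhood of a point at which $\gamma^*$ is attained, and Theorem~\ref{th} applies.

If $\gamma_{\max}\ge\gamma^*$, then every point of $\Santi$ has an edge with $|\theta_{i,j}|=\gamma_{\max}$. For $k\ge1$, the variable $\theta_{i,j}(k)$ is $\tau\tilde\omega_i(k-1)$ plus an independent term, so its law has no atoms. Summing over edges and times gives $\Prob_x(T_{\Santi}<\infty)=0$.
\end{IEEEproof}

\end{document}
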